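\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{Assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Q}{\hat{\mathbf{Q}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Optimal martingale measures for general utilities in Markov-modulated pure-jump models:\\ two regimes versus three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the marginal utility of an optimal portfolio-consumption plan defines an equivalent martingale measure in an arbitrage-free Markov-modulated pure-jump market with one stock and observable regimes. The utilities satisfy the Inada conditions and have finite dual value, and their risk aversion is not restricted. Suppose that the most extreme upward and downward jumps are attained with positive probability. With two regimes, the optimal martingale measure then exists for every investor. With three regimes this is false: for an explicit market and a time-dependent utility of consumption, the optimal density is a strict local martingale whose terminal mean tends to zero with the initial wealth. For any number of regimes we prove existence under each of three sets of conditions. For irreducible chains with a common interest rate, a spectral radius condition yields a bound on the risk-neutral switching intensities that is the same for all investors.
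\end{abstract}

\section{Introduction}
This paper asks whether the martingale approach to consumption and investment works for every investor in a Markov-modulated pure-jump market. The market is that of L\'opez and Serrano \cite{LS}. The stock drifts while a finite Markov chain rests, and it jumps by a random amount when the chain moves. With two regimes this is the jump-telegraph model of L\'opez and Ratanov \cite{LR}. The main theorem of \cite{LS} produces an optimal policy once one has found an \emph{optimal martingale measure}, that is, an equivalent martingale measure whose state-price density is proportional to the investor's marginal utility. Such a measure is found in \cite{LS}, under conditions on the coefficients, for logarithmic and power utility.

The existence of this measure is a basic question of the duality theory begun by He and Pearson \cite{HP} and Karatzas et al.\ \cite{KLSX}. Kramkov and Schachermayer \cite{KS} showed that it can fail. For terminal wealth, Hugonnier et al.\ \cite{HKS} showed that it decides whether all bounded claims have unique marginal prices. Kramkov and Weston \cite{KW} obtain existence for continuous prices under a Muckenhoupt condition, assuming that relative risk aversion is bounded above and away from zero. For jump models with positive wealth, the existence results known to us concern special utilities. See Kallsen \cite{Ka} and Nutz \cite{Nu} for L\'evy models, and \cite{JS,VD,CY} for related work with regime switching.

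There are two possible obstructions. The first is local and well known, see Hurd \cite{Hu}. If the worst jump is approached but never attained, the requirement of nonnegative wealth can bind. This cannot happen if the extreme jumps are atoms, which is condition (E) below. The second obstruction is global. The investor's risk-neutral switching intensity is essentially a ratio of marginal values of wealth in different regimes. If it grows too fast, the chain explodes under the risk-neutral law and the density loses mass.

We show that the global obstruction never occurs with two regimes, whatever the jump distributions, interest rates and utilities, provided that there is no arbitrage and the dual value is finite (Theorem \ref{two}). Under (E), the measure postulated in \cite{LS} therefore always exists. With three regimes explosion does occur, for a market satisfying (E) and utilities with all the properties required in \cite{LS} (Theorem \ref{three}). For any number of regimes, Theorem \ref{main} gives existence under (E) in three cases:
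\begin{itemize}
\item irreducible chains with a common interest rate, under a spectral radius condition;
\item irreducible chains with distinct interest rates and jumps of both signs in each regime;
\item utility from terminal wealth only, if jumps are bounded away from zero in the regimes where they have a single sign.
\end{itemize}
We do not classify all markets with three or more regimes.

The key estimates compare marginal values of wealth across regimes, with constants that do not depend on the utilities. They give preference-free bounds on the price of regime risk. Two tools are borrowed. One is the analysis of a control problem between consecutive jumps, as in Davis \cite{Da} and B\"auerle and Rieder \cite{BR}. The other is the interpretation of lost mass as explosion, due to F\"ollmer \cite{Fo}.

Section 2 sets up the model. In Section 3 we describe the marginal utility process and treat an arbitrary number of regimes. Section 4 settles the case of two regimes. Section 5 uses power utility to show that the spectral threshold is sharp for the uniform bound, and then presents the three-regime example.

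\section{Market model, wealth equation and value functions}
Fix $T>0$. Let $\eps(\cdot)$ be a Markov chain on $\{0,\dots,m-1\}$ which leaves $i$ at rate $\lambda_i>0$ and then moves to $j\ne i$ with probability $p_{ij}$. Put $p_{ii}=0$ and $\bar\lambda=\max_i\lambda_i$. At the $n$-th transition time $\tau_n$ the stock has a return $z_n$. Given the past and the new regime, $z_n$ has law $F_i$, where $i$ is the regime just left. Each $F_i$ is carried by $(-1,\infty)\setminus\{0\}$, and $\bar z_i:=\int|z|\,F_i(dz)<\infty$. With $\gamma$ the counting measure of $(\tau_n,z_n)$, the money account and the stock satisfy
\[
B_t=\exp\int_0^tr_{\eps(s)}\,ds,\qquad dS_t=S_{t-}\Bigl(\mu_{\eps(t)}\,dt+\int z\,\gamma(dz,dt)\Bigr),
\]
where $r_i\ge0$. We write $b_i=\mu_i-r_i$. The investor observes the chain and the returns. A regime is \emph{one-sided} if all its returns have the same sign, and \emph{two-sided} otherwise. Absence of arbitrage amounts to the following condition.

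\begin{Assumption}\label{A1}
In each one-sided regime, $b_i$ is nonzero and its sign is opposite to that of the returns.
\end{Assumption}

A \emph{plan} is a predictable pair $(\xi,c)$, consisting of the amount held in the stock and a consumption rate $c\ge0$, such that $\int_0^T(|\xi_tb_{\eps(t)}|+c_t)\,dt<\infty$ and the wealth
\[
dX_t=\bigl(r_{\eps(t)}X_t+\xi_tb_{\eps(t)}-c_t\bigr)\,dt+\xi_t\int z\,\gamma(dz,dt)
\]
stays nonnegative. In regime $i$ the proportion $\xi/X_-$ then lies in the closed interval
\[
\Pi_i:=\{\pi:\ 1+\pi z\ge0\ \ F_i\text{-a.s.}\}\supset[0,1].
\]
A \emph{market constant} is a number that depends only on $T$ and the coefficients of the market. The letter $C$ denotes such a constant and may change from line to line. By Assumption \ref{A1} there is a market constant $\Lambda$ with
\begin{equation}\label{lev}
\xi b_i\le\Lambda X_-\ \text{ in every regime},\qquad r_iX_-+|\xi b_i|\le\Lambda X_-\ \text{ in two-sided regimes}.
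\end{equation}

A \emph{kernel} is a predictable map $\varphi_t(z,j)\ge0$, where $j$ stands for the new regime. Writing $i=\eps(t-)$, we set
\[
\lambda^\varphi_t=\lambda_i\sum_jp_{ij}\int\varphi_t(z,j)\,F_i(dz),\qquad
Z^\varphi_t=e^{\int_0^t(\lambda_{\eps(s)}-\lambda_s^\varphi)\,ds}\prod_{\tau_n\le t}\varphi_{\tau_n}(z_n,\eps(\tau_n)),
\]
and $H^\varphi=Z^\varphi/B$. The densities of equivalent (local) martingale measures are the strictly positive martingales $Z^\varphi$ with
\begin{equation}\label{mc}
b_i+\lambda_i\sum_jp_{ij}\int z\,\varphi_t(z,j)\,F_i(dz)=0.
\end{equation}
For these, and for all bounded kernels satisfying (\ref{mc}), the budget constraint
\[
\E\Bigl[H^\varphi_\sigma X_\sigma+\int_0^\sigma H_s^\varphi c_s\,ds\Bigr]\le X_0
\]
holds at every stopping time $\sigma\le T$. Assumption \ref{A1} provides a positive solution of (\ref{mc}) that depends only on $i$ and the sign of $z$. Its state-price density $H^0$ has moments of all real orders. When the market is started at a later time, densities are normalized to equal one at that time.

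The utilities are as in \cite{LS}. The functions $U_1(t,\cdot)$ and $U_2$ are strictly increasing, strictly concave and $C^1$ on $(0,\infty)$, and they satisfy the Inada conditions. Both $U_1$ and $U_1':=\partial_cU_1$ are continuous on $[0,T]\times(0,\infty)$. We write $I_1,I_2$ for the inverse marginal utilities, and $f^*(y)=\sup_{x>0}\{f(x)-xy\}$ for the convex dual of $f$. The problem \emph{without consumption} is the one with $c=0$ and all terms in $U_1$ omitted.

\begin{Assumption}\label{A2}
For each initial regime and each $y>0$, some equivalent martingale measure has a state-price density $H$ with
$\E\bigl[\int_0^TU_1^*(s,yH_s)^+\,ds+U_2^*(yH_T)^+\bigr]<\infty$.
\end{Assumption}

This holds, with $H=H^0$, if both utilities are bounded above by a multiple of $1+x^\alpha$ for some $\alpha\in(0,1)$. Assumptions \ref{A1} and \ref{A2} are in force throughout. Subtracting $r_*\le\min_ir_i$ from all $r_i$ and $\mu_i$ is equivalent to using the utilities $U_1(t,e^{r_*t}c)$ and $U_2(e^{r_*T}x)$. We may therefore take $\min_i r_i=0$ when convenient.

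Starting at time $t$ in regime $i$ with wealth $x>0$, define
\[
\vartheta_i(t,x)=\sup\E\Bigl[\int_t^TU_1(s,c_s)\,ds+U_2(X_T)\Bigr].
\]
The event of no jump before $t$ has probability at least $e^{-\bar\lambda T}$, and $H_t\le e^{\bar\lambda T}$ on it. Restricting to this event shows that Assumption \ref{A2} holds from every starting time, with a bound independent of that time. Hence, for each $\epsilon>0$, there is a finite $A_\epsilon$ with
\begin{equation}\label{sub}
\vartheta_i(t,x)\le A_\epsilon+\epsilon x,\qquad U_1(t,x)\le A_\epsilon+\epsilon x\qquad\text{for all }t,x,i.
\end{equation}

We use the following theorem of Mostovyi \cite{Mo}. Suppose that an equivalent local martingale measure exists, the utilities satisfy the Inada conditions, the primal value is greater than $-\infty$ and the dual value is everywhere finite. Then an optimal plan exists, and its consumption and terminal wealth are unique and positive. The value is strictly concave and $C^1$, and it satisfies the Inada conditions. Its derivative $w_i(t,x):=\partial_x\vartheta_i(t,x)$ obeys
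\begin{equation}\label{mos}
x\,w_i(t,x)=\E\Bigl[\int_t^Tc_sU_1'(s,c_s)\,ds+X_TU_2'(X_T)\Bigr]
\end{equation}
at the optimum. We also use the dynamic programming principle. For every plan and stopping time $\sigma\in[t,T]$,
\[
\vartheta_i(t,x)\ge\E\Bigl[\int_t^\sigma U_1(s,c_s)\,ds+\vartheta_{\eps(\sigma)}(\sigma,X_\sigma)\Bigr].
\]
Equality holds for an optimal plan, and the continuation of such a plan after $\sigma$ is optimal.

\begin{lemma}
Each $w_i$ is continuous on $[0,T]\times(0,\infty)$, and $w_i(T,\cdot)=U_2'$.
\end{lemma}
\begin{proof}
The concave functions $\vartheta_i(t,\cdot)$ are locally bounded uniformly in $t$, hence locally equi-Lipschitz. Consuming at unit rate without trading gives
\[
\vartheta_i(t,x)\ge e^{-\lambda_ih}\vartheta_i(t+h,x-h)-O(h).
\]
For the converse, stop an optimal plan at the earlier time $\sigma$ of the first jump and $t+h$. If there is no jump, then $X_\sigma\le xe^{Ch}$ by (\ref{lev}). Since $H^0$ is bounded away from zero up to $\sigma$, we have $\E[X_\sigma+\int_t^\sigma c_s\,ds]\le Cx$. So (\ref{sub}) gives
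\[
\vartheta_i(t,x)\le e^{-\lambda_ih}\vartheta_i(t+h,xe^{Ch})+C|A_\epsilon|h+C\epsilon x .
\]
Thus $\vartheta_i$ is continuous. Concavity and differentiability in $x$ transfer this property to $w_i$.
\end{proof}

An \emph{optimal martingale measure} for $(x,i)$ is an equivalent martingale measure whose state-price density $H$ satisfies, at the optimum and with $y=w_i(0,x)$,
\[
c_t=I_1(t,yH_t),\qquad X_T=I_2(yH_T).
\]
The hypothesis of the main theorem of \cite{LS} supplies such a measure. Conversely, given such a measure, the identity between portfolio and kernel required there is the formula for the jumps of $HX$. The local obstruction is excluded by the following condition, which we assume only where stated.
\begin{itemize}
\item[(E)] For each $i$, every finite endpoint $\pi$ of $\Pi_i$ satisfies $F_i(1+\pi z=0)>0$.
\end{itemize}
Condition (E) says that returns are bounded and that the extreme positive and negative returns, where present, are atoms. It holds for all finitely supported $F_i$.

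\section{Marginal utility of wealth and existence result}
For an optimal plan, put $Y_s=w_{\eps(s)}(s,X_s)$. Until the first jump, $X,Y,\xi,c$ agree with deterministic functions $x(s),y(s),\xi(s),c(s)$ on $[t,T]$. We call these a \emph{resting path} in regime $i$. After each jump the optimal plan follows a new resting path. Along a resting path, set
\[
\bar w_i=\sum_jp_{ij}w_j,\qquad W(s)=\bar w_i(s,x(s)),\qquad \phi_s(z)=\bar w_i\bigl(s,x(s)+\xi(s)z\bigr),
\]
and, omitting the time variable,
\[
\hat\lambda=\frac{\lambda_i}{y}\int\phi\,dF_i,\qquad g=b_iy+\lambda_i\int z\phi(z)\,F_i(dz),\qquad \kappa=\frac{\xi g}{xy}.
\]

\begin{proposition}\label{rest}
\begin{itemize}
\item[(a)] The process $Y\tilde X$ is a supermartingale for every nonnegative wealth process $\tilde X$ without consumption. The process $XY+\int cY\,ds$ is a martingale.
\item[(b)] On a resting path, $x$ and $y$ are positive and absolutely continuous, and $\hat\lambda$ and $\kappa$ are integrable. Almost everywhere,
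\begin{equation}\label{ode}
c=I_1(s,y),\qquad \dot x=r_ix+\xi b_i-c,\qquad \dot y=(\lambda_i-r_i-\hat\lambda-\kappa)\,y,
\end{equation}
and $\xi/x$ maximizes $\pi g$ over $\pi\in\Pi_i$. In particular $\xi g\ge0$ and $\dot y\le\bar\lambda y$. Under \textup{(E)}, $g=0$.
\end{itemize}
\end{proposition}
\begin{proof}
Optimal wealth is positive because $X_T>0$ and $H^0X$ is a supermartingale. Adding $\epsilon\tilde X$ to the optimal plan gives, for stopping times $\sigma\ge s$,
\[
\epsilon Y_s\tilde X_s\ge\E\bigl[\vartheta_{\eps(\sigma)}(\sigma,X_\sigma+\epsilon\tilde X_\sigma)-\vartheta_{\eps(\sigma)}(\sigma,X_\sigma)\mid\mathcal F_s\bigr].
\]
Divide by $\epsilon$ and use monotone convergence to obtain the supermartingale property.

Next, let the investor receive an extra amount $\epsilon h$ at time $s$ and consume it during $[s,s+h]$. This gives
\[
\epsilon h\,y(s)\ge e^{-\lambda_ih}\int_s^{s+h}[U_1(u,c+\epsilon)-U_1(u,c)]\,du.
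\]
Hence $U_1'(s,c)\le y$ a.e., and $c$ is bounded away from zero. Saving at a small rate $\epsilon$ until $s+h$ or the first jump cannot improve the plan, so
\[
\int_s^{s+h}[U_1(u,c)-U_1(u,c-\epsilon)]\,du\ge e^{-\lambda_ih}\epsilon h\,w_i\bigl(s+h,x(s+h)+\epsilon h\bigr).
\]
Letting $h\downarrow0$ and then $\epsilon\downarrow0$ yields $U_1'(s,c)=y$ a.e. Now (\ref{mos}) completes the proof of (a).

Conditioning on the first jump in (\ref{mos}) shows that $xy$ is absolutely continuous, with
\[
(xy)^{\cdot}=\lambda_ixy-cy-\lambda_i\int(x+\xi z)\phi(z)\,F_i(dz).
\]
Apply (a), up to the first jump, to a constant proportion $\pi\in\Pi_i$. The choices $\pi=0$ and $\pi=1$ show that $\int(1+|z|)\phi\,dF_i$ is integrable in time, and (\ref{ode}) follows. For general $\pi$ we get
\[
\dot y+(r_i-\lambda_i+\hat\lambda)y+\pi g\le0\quad\text{a.e.},
\]
that is, $\pi g\le\xi g/x$. A countable dense set of $\pi$ gives the maximization property. Under (E), positivity of wealth puts $\xi/x$ in the interior of $\Pi_i$, so $g=0$.
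\end{proof}

Define $\hat\varphi_s(z,j)=w_j(s,X_{s-}+\xi_sz)/Y_{s-}$ and $\hat Z=Z^{\hat\varphi}$. The intensity of this kernel is $\hat\lambda$, and (\ref{ode}) says that
\begin{equation}\label{dec}
Y_t=Y_0\,B_t^{-1}\hat Z_t\,e^{-\int_0^t\kappa_s\,ds}.
\end{equation}
Consequently,
\begin{equation}\label{crit}
\text{an optimal martingale measure exists}\iff g=0\text{ a.e.\ and }\E[\hat Z_T]=1.
\end{equation}

Since $\hat\lambda$ is integrable on each resting path, $\hat Z$ stopped at $\tau_n$ is a martingale. The measures $\hat Z_{\tau_n\wedge T}\,d\Prob$ give consistent laws for the first $n$ jumps, where we set $\tau_n=\infty$ if there is no $n$-th jump by time $T$. They extend to a law $\Q$ for the whole sequence. Call the event $\{\tau_n\le T\text{ for all }n\}$ \emph{explosion}. Letting $n\to\infty$ in $\E[\hat Z_T;\tau_n>T]=\Q(\tau_n>T)$ gives
\[
\E[\hat Z_T]=1-\Q(\text{explosion}).
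\]

\begin{remark}\label{visits}
If $\hat\lambda\le C$ in regime $i$, then each sojourn in $i$ lasts until $T$ with conditional $\Q$-probability at least $e^{-CT}$. So $i$ is visited finitely often, $\Q$-a.s.
\end{remark}

We call a jump a \emph{loss} if $\xi z<0$.

\begin{lemma}\label{foc}
There are market constants $C_0$ and $a>0$ such that, a.e.\ on every resting path,
\begin{equation}\label{int}
\hat\lambda+\kappa\le C_0(1+W/y).
\end{equation}
Whenever $F_i(\xi z<0)>0$, we also have
\begin{equation}\label{flat}
a\,\bar w_i(s,x-a|\xi|)\le\sgn(\xi)\,\frac{b_i}{\lambda_i}\,y+\bar z_i\,\bar w_i(s,x+a|\xi|).
\end{equation}
\end{lemma}
\begin{proof}
Let $L=\{z:\xi z<0\}$. Off $L$ we have $\phi\le W$. If $F_i(L)=0$, then $\xi/x$ is zero or interior to $\Pi_i$. In that case $\kappa=0$ and (\ref{int}) is clear.

Suppose $F_i(L)>0$, so that $|\xi|/x\le C$. The inequality $\xi g\ge0$ reads
\begin{equation}\label{gl}
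\int_L|z|\phi\,dF_i\le\sgn(\xi)\frac{b_i}{\lambda_i}\,y+\int_{L^c}|z|\phi\,dF_i .
\end{equation}
The right side is at most $C(y+W)$, and it bounds $|g|/\lambda_i$. This controls $\kappa$. On $L$ the function $\phi$ increases with $|z|$, so Chebyshev's association inequality gives
\begin{equation}\label{cheb}
\int_L\phi\,dF_i\le C\int_L|z|\phi\,dF_i .
\end{equation}
This controls $\hat\lambda$ and proves (\ref{int}).

Choose $a$ so that $\int_{L\cap\{|z|>a\}}|z|\,dF_i\ge2a$ for every regime and every half-line $L$ of positive measure. The left side of (\ref{gl}) is then at least $2a\,\bar w_i(s,x-a|\xi|)$. The last integral in (\ref{gl}) is at most $aW+\bar z_i\bar w_i(s,x+a|\xi|)$. Since $W\le\bar w_i(s,x-a|\xi|)$, we obtain (\ref{flat}).
\end{proof}

By (\ref{int}), the task is to compare the $w_i$ across regimes. Define the nonnegative matrix
\[
M_{ij}=\begin{cases}\lambda_ip_{ij}\bar z_i/|b_i|&\text{if $i$ is one-sided},\\ 0&\text{if $i$ is two-sided}.\end{cases}
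\]
Let $M^{(k)}$ be $M$ with row and column $k$ deleted, and let $\rho$ denote the spectral radius. We consider the condition
\begin{itemize}
\item[(S)] $\rho(M^{(k)})<1$ for every $k$.
\end{itemize}
It always holds if $m=2$ or if all regimes are two-sided. If at least one regime is two-sided, it is equivalent to $\rho(M)<1$.

\begin{proposition}\label{harnack}
Suppose that the chain is irreducible, all $r_i$ are equal and \textup{(S)} holds. Then $w_j\le Cw_k$ for all $j,k$, and $\hat\lambda\le C$, with a market constant $C$.
\end{proposition}
\begin{proof}
Take $r_i=0$. Start at time $t$ in regime $j\ne k$, and let $\sigma$ be the earlier of $T$ and the hitting time of $k$.

\emph{Step 1.} We construct a kernel satisfying (\ref{mc}) with $1/K\le Z\le K$ on $[t,\sigma]$, for a market constant $K$. In the language of Bernardo and Ledoit \cite{BL}, the stopped market has a finite gain-loss ratio.

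By (S) there is a positive vector $\beta$ with $(M\beta)_i\le\beta_i$ for $i\ne k$: take $(\mathrm{Id}-M^{(k)})^{-1}\mathbf 1$ off $k$, and take $\beta_k$ small. Let $n(i)$ be the successor of $i$ on a shortest path to $k$. We define a process $P\ge\beta_{\eps}$, constant between jumps and starting at $\beta_j$. In regime $i\neq k$, put
\[
D=b_iP+\lambda_i\sum_lp_{il}\beta_l\int z\,F_i(dz).
\]
In a one-sided regime $D=b_i(P-(M\beta)_i)$. So in every regime, $D\ne0$ implies $F_i(Dz<0)>0$. After a jump $(z,l)$, let the new value of $P$ be
\[
\beta_l+\frac{|D|\,\mathbf 1_{\{l=n(i),\ Dz<0\}}}{\lambda_ip_{i,n(i)}\int_{\{Dz<0\}}|z|\,dF_i},
\]
the second term being absent if $D=0$. The ratio of the new value to the old one satisfies (\ref{mc}). A jump to $n(i)$ multiplies $P$ by at most $C$, and any other jump resets $P$ to an entry of $\beta$. Fewer than $m$ jumps of the first kind can occur in a row before $\sigma$. Hence $P$ and the kernel are bounded above and away from zero, and so is $Z$.

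\emph{Step 2.} Write $\vartheta_k^*(s,\cdot)$ for the convex dual of $\vartheta_k(s,\cdot)$. For $t\le s$,
\[
\int_t^sU_1^*(u,y)\,du+\vartheta_k^*(s,y)\le\vartheta_k^*(t,y).
\]
Indeed, an investor at time $t$ can set aside enough to consume $I_1(u,y)$ on $[t,s]$. With the rest she can run any plan designed for $[s,T]$ ahead of schedule, storing its withdrawals until they are due.

Now use dynamic programming at $\sigma$, Fenchel's inequality with multiplier $yZ_\sigma$, and the budget constraint. We obtain
\[
\vartheta_j^*(t,y)\le\E\Bigl[\int_t^\sigma U_1^*(u,yZ_\sigma)\,du+\vartheta_k^*(\sigma,yZ_\sigma)\Bigr]\le\E\,\vartheta_k^*(t,yZ_\sigma).
\]

\emph{Step 3.} Fix $x$, and put $f_i(y)=\vartheta_i^*(t,y)+xy$. This function decreases strictly up to $w_i=w_i(t,x)$ and increases strictly afterwards. Since $\E Z_\sigma=1$, Step 2 gives $f_j(y)\le\max_{[y/K,Ky]}f_k$, and likewise with $j$ and $k$ exchanged. If $w_j>K^3w_k$, then
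\[
f_k(w_j/K)\le f_j(w_j/K^2)<f_j(Kw_k)\le f_k(K^2w_k)<f_k(w_j/K),
\]
which is absurd. So $w_j\le K^3w_k$, and (\ref{int}) bounds $\hat\lambda$.
\end{proof}

For arbitrary interest rates we have a weaker comparison, which uses a cushion of extra wealth.

\begin{lemma}\label{cushion}
Suppose that the chain is irreducible and all regimes are two-sided. For each $\eta\in(0,1)$ there is $C_\eta$, depending only on $\eta$, $T$ and the market, such that
\[
w_k(t,(1+\eta)x)\le C_\eta\, w_i(t,x)\qquad\text{for all }t,x,i,k.
\]
\end{lemma}
\begin{proof}
Let $K=\max_ir_i+3C_0$. Fix $h>0$ with $e^{Kh}\le2$ and $(1+\eta)(1-\Lambda h)\ge e^{\Lambda h}$, and put $t'=(t+h)\wedge T$. We first show that, for $\ell=Aw_i(t,x)$ with $A$ large,
\begin{equation}\label{fwd}
x':=xe^{\Lambda h}-\int_t^{t'}I_1(s,\ell)\,ds>0,\qquad \max_kw_k(t',x')\le\ell .
\end{equation}
Consider the optimal plan from $(t,x,i)$. On a path where $\sup_{[t,t']}Y\le\ell$ and all jumps have $\xi z\le0$, (\ref{lev}) gives $0<X_{t'}\le x'$. On such a path, $w_{\eps(t')}(t',x')\le\ell$.

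If $t'=T$, the resting path proves (\ref{fwd}), because $w_k(T,\cdot)$ does not depend on $k$. Suppose $t'=t+h$, and fix $k$. With probability at least $p>0$, depending only on $h$ and the market, the chain follows a shortest path to $k$, stays there until $t'$, and has $\xi z\le0$ at every jump. Since $Y$ is a supermartingale, $\Prob(\sup Y>\ell)\le1/A$. So (\ref{fwd}) holds once $A>1/p$.

Now define on $[t,t']$
\[
\zeta(s)=(1+\eta)x\,(1-\Lambda(s-t))-\int_t^sI_1(u,\ell)\,du\ \ge x',\qquad W^*(s)=\max_kw_k(s,\zeta(s)).
\]
Suppose $W^*(s)>\ell$, and start a resting path at $(s,\zeta(s))$ in a maximizing regime. For a short time it has $y>\ell$ and $W\le2y$. During this time its wealth stays at or above $\zeta$ by (\ref{lev}), and $\dot y\ge-Ky$ by (\ref{int}). Hence the continuous function $e^{Ks}W^*(s)$ is nondecreasing as long as $W^*>\ell$. If $W^*(t)>2\ell$, this gives $W^*(t')>\ell$, contrary to (\ref{fwd}). So $C_\eta=2A$ works.
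\end{proof}

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} and condition \textup{(E)} hold. An optimal martingale measure exists for every initial wealth and regime in each of the following cases.
\begin{itemize}
\item[(a)] The chain is irreducible, all $r_i$ are equal and \textup{(S)} holds.
\item[(b)] The chain is irreducible, the $r_i$ are pairwise distinct and all regimes are two-sided.
\item[(c)] There is no consumption, and in each one-sided regime the returns are bounded away from zero.
\end{itemize}
\end{theorem}
\begin{proof}
By (E) we have $g=\kappa=0$. In view of (\ref{crit}), we must exclude explosion under $\Q$. Case (a) follows from Proposition \ref{harnack} and Remark \ref{visits}.

\smallskip
\emph{Case (b), Step 1: large positions.} Let $3\epsilon=\min_{i\ne j}|r_i-r_j|$. There is a market constant $R\ge1$ such that, a.e.\ on every resting path,
\begin{equation}\label{large}
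\xi b_i<-\epsilon x\ \Rightarrow\ y\le R\min_kw_k(s,x),\qquad
\xi b_i>\epsilon x\ \Rightarrow\ \max_kw_k(s,x)\le Ry .
\end{equation}
Indeed, either hypothesis gives $a|\xi|\ge\eta x$ for a market constant $\eta\in(0,1)$. By Lemma \ref{cushion}, the last term of (\ref{flat}) is then at most $C\min_kw_k(s,x)$. If $\xi b_i<0$, the first implication follows because the left side of (\ref{flat}) is positive. If $\xi b_i>0$, we get $\bar w_i(s,x/(1+\eta))\le Cy$, and Lemma \ref{cushion} gives the second implication.

\emph{Step 2: excursions through higher interest rates.} Let $k<l$. Suppose that $\eps(\tau_{k-1})=\eps(\tau_l)=i$, that the regimes in between have rates above $r_i$, and that none of the jumps at $\tau_k,\dots,\tau_l$ is a loss. We claim that
\begin{equation}\label{exc}
\inf_{[\tau_k,\tau_l]}Y\le Re^{\bar\lambda T}\,Y_{\tau_{k-1}} .
\end{equation}
Let $(x,y)$ be the resting path started at $\tau_{k-1}$. If (\ref{exc}) fails, then $Y>Ry$ on $[\tau_k,\tau_l]$. We have $X_{\tau_k}\ge x(\tau_k)$, and the later jumps do not lower $X$.

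Suppose $X_s=x(s)$ at some $s<\tau_l$. Then $Y_s>Rw_i(s,X_s)$ and $w_{\eps(s)}(s,x(s))>Ry(s)$, and both inequalities persist for a short time. Apply the first implication of (\ref{large}) to the actual path and the second to the resting path. Since the actual path also consumes less, just after $s$ we have
\[
\dot X-\dot x\ge(r_{\eps(s)}-\epsilon)X-(r_i+\epsilon)x>0 .
\]
Thus $X\ge x$ on $[\tau_k,\tau_l]$. At $\tau_l$ the regime is $i$, so $Y_{\tau_l}\le y(\tau_l)$. This contradiction proves (\ref{exc}).

\emph{Step 3: no explosion.} Any sequence of $N=2^m$ regimes contains two equal entries with only higher-rate regimes between them. To see this, look at the lowest-rate regime present. If it occurs twice, take consecutive occurrences. Otherwise pass to the longer side of it and use induction.

Condition on the history at a jump time, and relabel that time $\tau_0$. Call the $k$-th jump \emph{quick} if $\tau_k\le\tau_{k-1}+\delta$. If the next $N$ jumps are all quick and none is a loss, then by (\ref{exc}) and (\ref{dec}) there is a quick jump $k\le N$ with $\inf_{[\tau_k,\tau_N]}\hat Z\le C\hat Z_{\tau_{k-1}}$. Stop at the first time after $\tau_k$ (inclusive) at which $\hat Z\le C\hat Z_{\tau_{k-1}}$, and change measure to $\Prob$. For each $k$, this event has $\Q$-probability at most $C\bar\lambda\delta$.

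On the other hand, (\ref{gl}), (\ref{cheb}) and the boundedness of returns show that the $\Q$-intensity of losses is at most $C$ times one plus the $\Q$-intensity of the other jumps. The conditional probability $q$ that the next jump is a quick loss therefore satisfies $q\le C\delta+C(1-q)$. For small $\delta$ this gives $1-q\ge p$, where $p>0$ is a market constant. So with probability at least $p^N$, none of the next $N$ jumps is a quick loss.

Hence, with probability at least $p^N-NC\bar\lambda\delta$, one of the next $N$ jumps is not quick. Fix $\delta$ so that this number is positive. The conditional Borel--Cantelli lemma then excludes explosion.

\smallskip
\emph{Case (c).} In a one-sided regime, $g=0$ gives $\hat\lambda\le|b_i|/\operatorname{ess\,inf}|z|$. By Remark \ref{visits}, these regimes are visited finitely often. For each $A>0$ we have $\Q(\tau_n\le T,\ \hat Z_{\tau_n}\le A)\le A\,\Prob(\tau_n\le T)\to0$. The $w_i$ are bounded when wealth is bounded away from zero. So, by (\ref{dec}), $X_{\tau_n}\to0$ in $\Q$-probability on the event of explosion.

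Suppose that explosion has positive probability. Fix $\delta>0$ with $e^{\delta\max(\Lambda,\bar\lambda,\max_i r_i)}\le2$. By L\'evy's zero-one law there is a history, ending at a jump time $t$ with some wealth $x$, given which the following event has $\Q$-probability greater than $1-\delta$: the chain explodes before $t+\delta$ and stays in two-sided regimes. We condition on this history.

Let $\sigma^*$ be the earliest of $t+\delta$, $T$ and the entry time into a one-sided regime. Put $\sigma_0=t$. Let $\sigma_{k+1}$ be the first jump time in $(\sigma_k,\sigma^*]$ at which $X\ge2X_{\sigma_k}$, and $\sigma_{k+1}=\infty$ if there is none. Leverage and returns are bounded in two-sided regimes, so $X\le C_1x$ up to $\sigma_m\wedge\sigma^*$, for a market constant $C_1$. By Proposition \ref{rest}(a), $X/B$ stopped at $\tau_n$ is a $\Q$-martingale. Hence $x\le\E^{\Q}X_{\sigma_m\wedge\sigma^*\wedge\tau_n}$, and letting $n\to\infty$ gives
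\begin{equation}\label{dbl}
1\le C_1\bigl(\delta+\Q(\sigma_m<\infty)\bigr).
\end{equation}

If $\sigma_m<\infty$, the regimes at $\sigma_k$ and $\sigma_l$ coincide for some $k<l\le m$. At time $\sigma_l$, the resting path started at $\sigma_k$ has wealth at most $2X_{\sigma_k}\le X_{\sigma_l}$ and marginal utility at most $2Y_{\sigma_k}$. Therefore $Y_{\sigma_l}\le2Y_{\sigma_k}$, and $\hat Z_{\sigma_l}\le4\hat Z_{\sigma_k}$. This event requires a jump in $(\sigma_k,t+\delta]$. Changing measure to $\Prob$ bounds its $\Q$-probability by $4\bar\lambda\delta$. So $\Q(\sigma_m<\infty)\le4m^2\bar\lambda\delta$, which contradicts (\ref{dbl}) for small $\delta$.
\end{proof}

\begin{remark}
In case (a), if the $F_i$ are finitely supported, Proposition \ref{harnack} gives $\hat\varphi\le C$. Then $\hat Z_T\le e^{\bar\lambda T}C^{N_T}$, where $N_T$ is the number of jumps. A single random variable with all moments thus dominates the optimal densities of all investors.
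\end{remark}

\section{The case of two regimes}
For $m=2$, no condition on the jump distributions or interest rates is needed beyond those of Section 2.

\begin{theorem}\label{two}
Let $m=2$, let Assumptions \ref{A1} and \ref{A2} hold, and label the regimes so that $r_0\le r_1$.
\begin{itemize}
\item[(a)] There is a market constant $C$ such that $w_1\le Cw_0$, and $\hat\lambda\le C$ in regime $0$.
\item[(b)] For every initial wealth and regime, $\hat Z$ is a martingale.
\item[(c)] An optimal martingale measure exists if and only if the first-order condition $g=0$ holds almost everywhere. Under \textup{(E)} it always exists.
\end{itemize}
\end{theorem}
\begin{proof}
It is enough to prove $w_1\le Cw_0$. The rest then follows from (\ref{int}), Remark \ref{visits}, the alternation of the regimes and (\ref{crit}). If $r_0=r_1$, Proposition \ref{harnack} applies. So we assume $0=r_0<r_1$.

\emph{Step 1: two local facts.} There are market constants $R,A\ge1$ and $\eta>0$ with the following properties, a.e.\ on resting paths.
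\begin{itemize}
\item[(i)] In regime $1$, if $y\ge Rw_0(s,x)$, then $\xi b_1\ge0$ and $\dot y\ge-(r_1+2C_0)y$.
\item[(ii)] In regime $0$, if $w_1(s,x)\ge Ry$ and $\xi b_0>r_1x$, then $w_1(s,(1+\eta)x)\ge w_1(s,x)/A$.
\end{itemize}
For (i), suppose $\xi b_1<0$. Then $\xi g\ge0$ gives $|b_1|y\le\lambda_1\bar z_1w_0(s,x)$, which is impossible for large $R$. The bound on $\dot y$ follows from (\ref{int}).

Statement (ii) is vacuous if $b_0=0$. Otherwise, Assumption \ref{A1} shows that losses have positive probability when $\xi b_0>0$, so (\ref{flat}) applies. Its left side is at least $aw_1(s,x)$. For large $R$, the term in $y$ is at most half of this. Since $|\xi|>r_1x/|b_0|$, we get (ii) with $\eta=ar_1/|b_0|$ and $A=\max(1,2\bar z_0/a)$.

\emph{Step 2: comparison of resting paths.} Fix $\delta>0$ with
\[
e^{\delta\max(\bar\lambda,\Lambda,r_1+2C_0)}\le2,\qquad 2\Lambda\delta<\eta .
\]
Let $(x,y,\xi)$ be a resting path in regime $0$ from time $t$, and put $W(s)=w_1(s,x(s))$ and $t'=(t+\delta)\wedge T$. On $[t,t']$ we have $y\le2y(t)$.

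Let $(x_1,y_1)$ be a resting path in regime $1$, started at a time $s\in[t,t']$ with $x_1(s)>x(s)$ and $y_1(s)>4Ry(t)$. As long as $x_1\ge x$ and $u\le t'$, we claim that
\begin{equation}\label{gap}
W(u)\ge y_1(u)\ge y_1(s)/2,\qquad \dot x_1-\dot x\ge r_1x-\xi b_0 .
\end{equation}
Indeed, $w_0(u,x_1(u))\le y(u)\le2y(t)$. So (i) applies while $y_1\ge2Ry(t)$, and its bound on $\dot y_1$ prevents $y_1$ from reaching that level. Moreover $y_1\ge y$, so the path in regime $1$ consumes less. This proves (\ref{gap}).

\emph{Step 3: a large ratio persists.} Suppose that $W(t)>16AR\,y(t)$. We show that
\begin{equation}\label{persist}
W(t')\ge W(t)/(8A).
\end{equation}
Start a resting path in regime $1$ at time $t$, with wealth $x_1(t)>x(t)$ chosen so that $y_1(t)=W(t)/2$. If it stays above $x$ until $t'$, then (\ref{gap}) gives (\ref{persist}).

Otherwise the gap closes. By (\ref{gap}), before it first closes there is a set of times $s$ of positive measure at which $\xi(s)b_0>r_1x(s)$. At these times $W(s)\ge W(t)/4\ge Ry(s)$. By (ii) we can choose such an $s$ with
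\[
w_1(s,(1+\eta)x(s))\ge W(t)/(4A)>4Ry(t).
\]
Start a new resting path in regime $1$ at $(s,(1+\eta)x(s))$. By (\ref{lev}) and (\ref{gap}), its lead over $x$ shrinks at rate at most $\Lambda x\le2\Lambda x(s)$. Since $2\Lambda\delta<\eta$, the lead remains positive until $t'$. Now (\ref{gap}) gives (\ref{persist}).

\emph{Step 4.} In all cases, the ratio $Q=W/y$ therefore satisfies
\[
Q(t)\le16A\max\{R,Q(t')\}.
\]
Since $Q(T)=1$, iteration gives $Q(t)\le R(16A)^{\lceil T/\delta\rceil}$. The starting point of the resting path was arbitrary, so $w_1\le Cw_0$.
\end{proof}

\section{Examples}
When $\rho(M)>1$, repeated bets on an imminent jump make the marginal value of a small fortune large, in a way that is uniform over utilities.

\begin{lemma}\label{bet}
Suppose that the chain is irreducible and $\rho(M)>1$. For all $\delta,N>0$ there is $\omega(\delta,N)>0$, depending otherwise only on $T$ and the market, with the following property. For all utilities with $U_2'(1)=1$ and all $i$,
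\[
w_i(t,x)\ge N\qquad\text{whenever }T-t\ge\delta\text{ and }x\le\omega(\delta,N).
\]
\end{lemma}
\begin{proof}
Let $v\ge0$ be a Perron vector of $M$. It vanishes on two-sided regimes. In a one-sided regime $i$, with wealth $\tilde x$, hold the amount $-\tilde x/(b_ih)$ until the first jump or for a time $h$, whichever ends first. Wealth stays nonnegative, and after a jump $z$ it is at least $\tilde x|z|/(|b_i|h)$. Counting only paths with exactly one jump, we get
\[
\E[\tilde X_hv_{\eps(h)}]\ge e^{-\bar\lambda h}\rho(M)\,\tilde xv_i .
\]
Wait for a time $\delta/2$, after which $v_\eps>0$ with positive probability. Then repeat the bet $k$ times with $h=\delta/(2k)$, holding no stock during periods that begin in a two-sided regime. The expected wealth tends to infinity with $k$. So there are a wealth process $\tilde X\ge0$ starting from $1$ and a number $A$, both independent of the utilities, with $\E[\tilde X_\delta\wedge A]\ge N+1$.

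Run this strategy from time $t$, and then hold the money account. On $\{X_T\le1\}$ we have $Y_T\ge1$, so Proposition \ref{rest}(a) gives
\[
w_i(t,x)\ge\E[Y_T\tilde X_T]\ge N+1-A\,\Prob(X_T>1).
\]
Finally, $\Prob(X_T>1)\le\E\sqrt{X_T}\le(x\,\E[1/H_T^0])^{1/2}\le C\sqrt x$.
\end{proof}

\subsection{Fractional power utility}
If some regime is two-sided, then (S) means $\rho(M)<1$. Apart from the boundary case $\rho(M)=1$, this threshold is exact for the uniform bound of Proposition \ref{harnack}.

\begin{proposition}
Suppose that the chain is irreducible, $\rho(M)>1$, and regime $i$ is two-sided. For $U_1(t,x)=U_2(x)=x^\alpha/\alpha$, the essential supremum of $\hat\lambda$ on the resting path from time $0$ in regime $i$ tends to infinity as $\alpha\uparrow1$.
\end{proposition}
\begin{proof}
By homogeneity, $\hat\lambda$ does not depend on the initial wealth. Suppose it stays bounded along a sequence $\alpha\uparrow1$. We have $\phi\ge W$ on a half-line, so $W/y\le C\hat\lambda$. By (\ref{int}), $\dot y\ge-Ky$ with $K$ independent of $\alpha$.

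Take $x(0)=\omega(T,2e^{KT})$. Then $y\ge2$ throughout, so $c$ and $x(T)$ are at most $2^{-1/(1-\alpha)}$. Since $\dot x\ge-\Lambda x-c$, we get
\[
x(0)\le(1+T)e^{\Lambda T}2^{-1/(1-\alpha)} .
\]
This is false for $\alpha$ close to $1$.
\end{proof}

\subsection{Three regimes without an optimal martingale measure}
Let $T=1$, $m=3$, $\lambda_i=1$, and $p_{ij}=1/2$ for $i\ne j$. The remaining coefficients are
\begin{equation}\label{mkt}
\begin{array}{llll}
\text{regime }0: & r=0, & b=0, & F=\frac12(\delta_{-1/2}+\delta_{1/2}),\\[3pt]
\text{regimes }1,2: & r=1, & b=-\frac18, & F=\frac12\,\mathrm{Unif}(0,1)+\frac12\,\delta_1 .
\end{array}
\end{equation}
Assumption \ref{A1} and (E) hold, and $\rho(M)=3$. By symmetry, $w_1=w_2$. A common shift, as in Section 2, makes all interest rates strictly positive if desired.

The mechanism is as follows. An investor with an urgent payment ahead fears low interest rates, so her risk-neutral law pushes the chain into regime $0$. After the payment she is very poor and values the bets of Lemma \ref{bet}, so the same law pushes the chain out of regime $0$. We arrange infinitely many ever smaller payments just before the horizon.

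Put $d_1=10^{-3}$, and define recursively
\[
d_{n+1}=\min\bigl\{d_n^3,\ \tfrac13\,\omega(d_n/2,\,4d_n^{-2})\bigr\}.
\]
Let $J(y)=1/y$ for $y\le1$, let $J(n)=d_{n+1}$ for integers $n\ge2$, and interpolate linearly on $[1,\infty)$. Let $\chi_n$ be the tent function on $[1-2d_n,1-d_n]$ with height $2d_n$, so that $\int\chi_n=d_n^2$. Put $\chi=\sum_n\chi_n$ and $\psi(y)=\min\{1,(2-y)^+\}$. We define the utilities through their duals:
\[
U_2^*(y)=\int_y^\infty J,\qquad U_1^*(t,y)=U_2^*(y)-\sum_n\chi_n(t)\int_0^y\psi(d_n^6y')\,dy' .
\]
Thus
\[
I_2=J,\qquad I_1(t,y)=J(y)+\sum_n\chi_n(t)\psi(d_n^6y).
\]
These functions are jointly continuous and decrease strictly in $y$ from $\infty$ to $0$. Hence $U_1$ and $U_2$ have all the properties required in Section 2, and $U_2'(1)=1$. Both grow logarithmically, so Assumption \ref{A2} holds. We shall use that $0\le U_2^*(y)\le2+\log^+(1/y)$, and that $U_2^*(n)\le2d_n^3$ for $n\ge2$.

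\begin{theorem}\label{three}
In the market \textup{(\ref{mkt})} with these utilities, $g=0$, and $\hat Z$ and $\hat ZS/B$ are local martingales. For every initial regime $i$ and wealth $x$, with $y=w_i(0,x)$,
\[
\E[\hat Z_1]\le C\,\frac{1+\log^+y}{y}.
\]
In particular $\E[\hat Z_1]\to0$ as $x\downarrow0$. For all sufficiently small $x$, the process $\hat Z$ is a strict local martingale and no optimal martingale measure exists.
\end{theorem}
\begin{proof}
The first assertion follows from (E). We show that every resting path, started at any time $t<1$, satisfies
\begin{equation}\label{key}
y(1)\le Cn\qquad\text{whenever }n\ge2,\quad 3d_n\le1-t,\quad e\,d_n\,y(t)\le1 .
\end{equation}
Write $d=d_n$. Since $\dot y\le y$, we have $y(1)/e\le y\le1/d$ on $[t,1]$.

\emph{Step 1: regime $0$.} Here $b_0=0$, $F_0$ is symmetric and $w_1$ is strictly decreasing. So $\xi g\ge0$ forces $\xi=0$, and (\ref{ode}) becomes
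\[
\dot x=-I_1(s,y),\qquad \dot y=y-w_1(s,x).
\]
Suppose $y(1)\ge en$. Then $y\ge n$ throughout, and for $s\ge1-d$,
\[
x(s)=J(y(1))+\int_s^1I_1(u,y(u))\,du\le2d_{n+1}+\sum_{k>n}d_k^2\le3d_{n+1}.
\]
By Lemma \ref{bet} and the choice of $d_{n+1}$, we have $w_1(s,x(s))\ge4d^{-2}$ on $[1-d,1-d/2]$. On this interval $\dot y\le-3d^{-2}$, so $y$ falls by at least $3/(2d)$. This contradicts $0<y\le1/d$. Hence $y(1)<en$.

\emph{Step 2: regimes $1$ and $2$.} Let $s=1-3d$ and $\ell=y(s)$. We may assume $\ell>72n$, since otherwise $y(1)\le72en$. We restart the problem at $(s,x(s))$ and test it against two bounded kernels satisfying (\ref{mc}).

The first kernel equals $1$ in regime $0$ and $1/6$ in regimes $1$ and $2$. Let $N$ be the number of jumps in $[s,1]$. Its state-price density $H'$ satisfies, for $u\in[s,1]$,
\[
\tfrac12\,6^{-N}\le H'_u\le1,\qquad \E H'_u\ge1-3d .
\]
The second kernel vanishes in regime $0$. In regimes $1$ and $2$ it equals $16d^{-4}$ on $\{j=0,\ z<d^2/4\}$ and vanishes elsewhere. Under the corresponding measure, the chain moves to regime $0$ at rate $d^{-2}$, with mean return $d^2/8$, and then stays there. So (\ref{mc}) holds, and the state-price density $H''$ satisfies
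\[
0\le H''_u\le16e\,d^{-4},\qquad \E H''_u\ge1-d^2 .
\]

Put $\tilde Y=72nH'+(\ell-72n)H''$. Then
\[
0<\tilde Y\le d^{-6},\qquad \ell-\E\tilde Y_u\le217\,nd .
\]
On $\{N\le2\}$ we have $\tilde Y\ge n$, and so
\[
\E\,U_2^*(\tilde Y_u)\le2d^3+C\,\E[(1+N);\,N\ge3]\le Cd^3 .
\]
For $u\ge s$ we have $U_1^*(u,y')\ge U_2^*(y')-\chi(u)y'$, with equality when $y'\le d^{-6}$. Also $\int_s^1\chi\le2d^2$. Fenchel's inequality and the budget constraint now give
\[
\vartheta_1(s,x(s))-\ell x(s)\le\E\Bigl[\int_s^1U_1^*(u,\tilde Y_u)\,du+U_2^*(\tilde Y_1)\Bigr]\le-\ell\int_s^1\chi(u)\,du+Cnd^3 .
\]
For the optimal process $Y$, which starts from $\ell$, Proposition \ref{rest} gives
\[
\vartheta_1(s,x(s))-\ell x(s)=\E\Bigl[\int_s^1U_1^*(u,Y_u)\,du+U_2^*(Y_1)\Bigr]\ge-\int_s^1\chi(u)\,\E Y_u\,du .
\]
Therefore
\begin{equation}\label{loss}
\int_s^1\chi(u)\,(\ell-\E Y_u)\,du\le Cnd^3 .
\end{equation}

Since $YB$ is a supermartingale, keeping only the event of no jump gives
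\[
\ell-\E Y_u\ge\E\bigl[Y_u(B_u/B_s-1)\bigr]\ge(1-e^{-(u-s)})\,y(u)\ge0 .
\]
On the support of $\chi_n$ we have $u-s\ge d$, so this lower bound is at least $d\,y(1)/(2e)$. The left side of (\ref{loss}) is thus at least $d^3y(1)/(2e)$. This proves (\ref{key}).

\emph{Step 3: loss of mass.} Since $d_n\le10^{-n}$, (\ref{key}) implies that on every resting path
\[
y(1)\le C\Bigl(1+\log^+y(t)+\log\frac1{1-t}\Bigr).
\]
Now start the optimal plan at time $0$ with $Y_0=y$. Let $\tau$ be the last jump time before $1$, with $\tau=0$ if there is none. After $\tau$ the plan follows a resting path, so
\[
Y_1\le C\Bigl(1+\log^+\sup_{u\le1}Y_u+\log\frac1{1-\tau}\Bigr).
\]
For $\epsilon\in(0,1)$ and $A>0$ we have $\Prob(1-\tau<\epsilon)\le\epsilon$ and $\Prob(\sup Y>A)\le y/A$. Hence $\E Y_1\le C(1+\log^+y)$. By (\ref{dec}), $\hat Z_1=B_1Y_1/y\le eY_1/y$, which gives the stated bound. The Inada condition gives $y\to\infty$ as $x\downarrow0$, and (\ref{crit}) completes the proof.
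\end{proof}

\end{document}
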